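# A note on the number of resampling draws needed to estimate the density at a given quantile

Claude

*Autonomous unpublished manuscript*

## Abstract

The resampling estimator of the density at a quantile uses the data only through the estimated quantile and $B$ values of the Kaplan–Meier curve. We ask how accurate any procedure of this kind can be, uniformly over right-censored models with sufficient follow-up and a density that is positive and $\beta$-Hölder near the quantile, $\beta\ge1$. For fixed $B$ and perturbations independent of the data, we characterize the exponents of convergence in probability that can be attained simultaneously. Reaching a fraction $1-\kappa$ of the minimax exponent for every $\beta\geq 1$ takes $(1+o(1))\log(1/\kappa)/(4\kappa)$ evaluations as $\kappa\to0$. If perturbations may depend on earlier answers, the order drops to $1/\kappa$. We also find the cost of Lepski's adaptive rate in mean squared error over a compact interval of smoothness. It is of order $\log n$ evaluations when the perturbations are drawn in advance, and of order $\log n/\log\log n$ when they are chosen sequentially. Two rounds achieve the latter order.

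## 1 Introduction

Wald intervals and tests for a quantile $q$ of a survival time involve the density $f(q)$. Estimators of this quantity, or of its reciprocal, have been built from spacings (Siddiqui, 1960; Bloch and Gastwirth, 1968), kernels (Falk, 1986; Welsh, 1988) and local polynomials (Jacobsen and Neumeyer, 2026). The benchmark for pointwise estimation of a $\beta$-Hölder function is $n^{-\beta/(2\beta+1)}$ (Stone, 1980). When $\beta$ is unknown and the loss is quadratic, it becomes $(\log n/n)^{\beta/(2\beta+1)}$ (Lepski, 1990; Brown and Low, 1996).

Resampling methods treat an estimating function as a black box and recover its slope from its values at perturbed arguments (Zeng and Lin, 2008; Lin et al., 2015). Farah, Latouche and Bouaziz (2025) study this approach for the Kaplan–Meier estimator $\hat F$. They regress $\sqrt n\{\hat F(\hat q+\varepsilon_b/\sqrt n)-p\}$ on $B$ centered Gaussian variables $\varepsilon_b$ with standard deviation $\sigma_n$. After letting $B\to\infty$, they prove consistency for $\sigma_n\asymp n^\alpha$, $|\alpha|<1/2$. They recommend a very large $B$ and select $\sigma_n$ on a grid. Their text announces the rate $n^{-1/2}$, but their error bound is at best $n^{-1/3}$, and the classical two-point argument rules out a parametric rate over a Hölder class.

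This method could be improved by changing the law of the perturbations, the regression or the selection rule. We determine how far all such changes can go with a given number of evaluations. The answer depends on whether the perturbations are drawn in advance, as in a grid search, or may react to earlier answers. Table 1 gives the necessary and sufficient numbers over the classes of Section 2.1.

| Target rate | Smoothness | Non-sequential | Sequential |
|---|---|---|---|
| $n^{-(1-\kappa)\beta/(2\beta+1)+o(1)}$, in probability | $\beta\in[\beta_-,\beta_+]$ | $\sim I/\kappa$ | $\sim D/\kappa$ |
| the same | all $\beta\ge1$ | $\sim\log(1/\kappa)/(4\kappa)$ | $\asymp1/\kappa$ |
| $(\log n/n)^{\beta/(2\beta+1)}$, in root mean square | $\beta\in[\beta_-,\beta_+]$ | $\asymp\log n$ | $\asymp\log n/\log\log n$ |

*Table 1. Number of evaluations of $\hat F$. Here $1\le\beta_-<\beta_+<\infty$, and the first two rows refer to $\kappa\to0$. The constants $I>D$ are given in (4).*

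The closest work we know of concerns numerical derivatives of empirical criteria (Hong et al., 2015), minimax finite differences with independently noisy evaluations (Lam et al., 2021), and the communication cost of adaptation (Szabó and van Zanten, 2020; Cai and Wei, 2022). Our constraint is different: all evaluations come from one sample, so repeating an evaluation gains nothing. Whether sequential evaluation helps is a classical question in information-based complexity (Novak, 1996), and Heinrich (2024) showed that it can help randomized algorithms for linear problems. To our knowledge, the number of evaluations needed for statistical adaptation has not been determined before.

Several tools are borrowed. The upper bounds use Richardson extrapolation and a variant of the comparison rules of Lepski (1990) and Goldenshluger and Nemirovski (1997). Checking a polynomial at a random point is familiar from identity testing (Schwartz, 1980), and bisection over a tuning parameter appears in Carmon and Hinder (2022). The lower bounds use Bakhvalov's device of averaging over inputs and the change of measure of Brown and Low (1996).

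Section 2 defines the model and the procedures. Section 3 solves the non-sequential problem for fixed $B$. Section 4 treats sequential selection and growing $B$, and Section 5 concludes. The proofs of the propositions are in the Supplemental material.

## 2 Methods

### 2.1 Preliminaries

A survival time $\tilde T$, with distribution function $F$ and density $f$, is censored by an independent variable $C\in[0,\infty]$. The data are $n$ independent copies of $T=\min(\tilde T,C)$ and $\Delta=\mathbb 1_{\tilde T\le C}$. Put $H(t)=\mathbb P(T\ge t)$. For a fixed $p\in(0,1)$, let $q$ and $\hat q$ be the $p$-quantiles of $F$ and of its Kaplan–Meier estimator $\hat F$. The target is $\theta=f(q)$.

For $\beta\ge1$ we always write
$$k=\lceil\beta\rceil,\qquad \gamma=\beta-k+1\in(0,1].$$
Let $L\ge L_0:=2/\min(p,1-p)$. The class $\mathcal P(\beta,L)$ consists of the laws of $(\tilde T,C)$ such that $H(q+1/L)\ge1/L$ and, on $[q-1/L,q+1/L]$,
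$$f\ge 1/L,\qquad \max_{0\le j<k}|f^{(j)}|\le L,\qquad |f^{(k-1)}(s)-f^{(k-1)}(t)|\le L|s-t|^\gamma. \tag{1}$$
Our upper bounds are uniform over these classes. Our lower bounds already hold over their uncensored members.

### 2.2 Resampling procedures

Let $U$ be a source of randomness independent of the data. A *procedure with $B$ evaluations* has the following form. Every choice in it may depend on $n$.

**Step 1.** Observe $\hat q$. For $b=1,\dots,B$, choose $x_b\in\mathbb R$ and observe $\hat F(\hat q+x_b)$.

**Step 2.** Return a measurable function $\hat\theta$ of $U$, $\hat q$ and the $B$ answers.

The procedure is *non-sequential* if $(x_1,\dots,x_B)$ is a function of $U$. In a *sequential* procedure, $x_b$ may also depend on $\hat q$ and on the previous answers. If $\hat q=\infty$, the procedure returns $0$.

The least squares estimator corresponds to $x_b=\varepsilon_b/\sqrt n$. It is non-sequential, and remains so when the variance is selected on a grid. In that case $B$ counts the evaluations over the whole grid.

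Let $\mathcal B\subset[1,\infty)$ and $r:\mathcal B\to(0,1/2)$. We say that a procedure *attains* $r$ if, for all $\beta\in\mathcal B$, $L\ge L_0$ and $\eta>0$,
$$\sup_{\mathcal P(\beta,L)}\mathbb P\big(|\hat\theta-\theta|>n^{-r(\beta)+\eta}\big)\longrightarrow0. \tag{2}$$
The procedure is not told $\beta$ or $L$.

## 3 Theoretical results

In this section $B$ is fixed. We describe a perturbation of size about $n^{-a}$ by its exponent $a$. Given $a=(a_1,\dots,a_B)\in[0,1]^B$ and $y>0$, list the coordinates not exceeding $y$ as $a_{[1]}(y)\ge a_{[2]}(y)\ge\cdots$, and continue the list with zeros. Define
$$S_\beta(a,y)=a_{[1]}(y)+\dots+a_{[k-1]}(y)+\gamma\,a_{[k]}(y).$$

**Proposition 3.1.** *A function $r$ is attained by some non-sequential procedure with $B$ evaluations if and only if there is $a\in[0,1]^B$ such that*
$$S_\beta\big(a,1-2r(\beta)\big)\ge r(\beta)\qquad\text{for all }\beta\in\mathcal B. \tag{3}$$
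*If such a procedure attains $r$ and $-\log|x_b|/\log n\to a_b\in[0,1]$ in probability for each $b$, then (3) holds for this $a$.*

A difference quotient with step $n^{-a}$ has noise $n^{-(1-a)/2}$, so only exponents up to $1-2r$ are usable at accuracy $n^{-r}$. Extrapolation from the usable points leaves a bias $n^{-S_\beta}$. The proposition shows that neither randomization nor nonlinear processing improves on this calculation.

**Corollary 3.1.** *Consider non-sequential procedures with a fixed number $B$ of evaluations.*

1. *For a single $\beta\ge1$, the best exponent is $\min(\beta,B)/\{2\min(\beta,B)+1\}$.*
2. *The exponent $\beta/(2\beta+1)$ can be attained simultaneously on $\mathcal B$ if and only if $B\ge\sum_{\beta\in\mathcal B}\lceil\beta\rceil$.*
3. *Suppose that the $\varepsilon_b$ are centered Gaussians with standard deviations of order $n^\alpha$, $|\alpha|<1/2$. Whatever is done in Step 2,*
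$$r(\beta)\le\min\{1/4+\alpha/2,\ \min(\beta,B)(1/2-\alpha)\}.$$

These statements follow from (3). We have $S_\beta(a,y)\le\min(\beta,B)y$, with equality when all coordinates equal $y$. Moreover, $S_\beta(a,y)=\beta y$ holds exactly when at least $k$ coordinates equal $y$. In the third statement all exponents converge to $1/2-\alpha$.

Thus one evaluation gives the exponent $1/3$, and two give $2/5$ when $\beta\ge2$. With a fixed grid of variances and a fixed number of draws, no selection rule exceeds $1/4$.

No fixed $B$ gives the minimax exponent on a whole interval, so we allow a loss. Let $\mathcal B=[\beta_-,\beta_+]$ with $1\le\beta_-<\beta_+<\infty$, or let $\mathcal B=[1,\infty)$. Consider
$$r_\kappa(\beta)=(1-\kappa)\frac{\beta}{2\beta+1},$$
which corresponds to the minimax accuracy for a sample of size $n^{1-\kappa}$. Let $B_{\rm ns}(\kappa)$ and $B_{\rm seq}(\kappa)$ be the least numbers of evaluations with which non-sequential and sequential procedures attain $r_\kappa$ on $\mathcal B$. Put
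$$W(\beta)=k-\frac{k(k-1)}{2\beta},\qquad I=\int_{\beta_-}^{\beta_+}\frac{2W(\beta)}{(2\beta+1)^2}\,d\beta,\qquad D=\frac1{2\beta_-+1}-\frac1{2\beta_++1}. \tag{4}$$
For $\mathcal B=[1,\infty)$ we set $D=1/3$.

**Proposition 3.2.** *As $\kappa\to0$,*
$$B_{\rm ns}(\kappa)\sim\frac I\kappa\quad\text{on }[\beta_-,\beta_+],\qquad B_{\rm ns}(\kappa)\sim\frac{\log(1/\kappa)}{4\kappa}\quad\text{on }[1,\infty).$$

## 4 Sequential selection of the perturbations

### 4.1 A fixed number of evaluations

**Proposition 4.1.** *For $0<\kappa<1/4$ and either choice of $\mathcal B$, we have $B_{\rm seq}(\kappa)\ge(1-\kappa)D/\kappa$. As $\kappa\to0$,*
$$B_{\rm seq}(\kappa)=\frac D\kappa+O\Big(\log\frac1\kappa\Big)\quad\text{on }[\beta_-,\beta_+],\qquad B_{\rm seq}(\kappa)\le\frac{19}{12\kappa}+O\Big(\log\frac1\kappa\Big)\quad\text{on }[1,\infty).$$

The constant $D$ is the integral $I$ with $W$ replaced by one. Since $W(\beta)>1$ for $\beta>1$, sequential procedures are asymptotically cheaper on every compact interval. On $[1,\infty)$ they save an unbounded factor.

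The saving comes from the fact that fitting a polynomial takes several evaluations, whereas checking it takes a single random one. Define
$$Z(x)=\frac{\hat F(\hat q+x)-p}{x},$$
and let $Q_{h,m}$ be the polynomial of degree less than $m$ that interpolates $Z$ at $h,2h,\dots,mh$. Set $u(\beta)=(1-\kappa)/(2\beta+1)$, so that
$$r_\kappa(\beta)=\beta u(\beta),\qquad 1-2r_\kappa(\beta)=u(\beta)+\kappa. \tag{5}$$
Let $l_-$ and $l_+$ be the smallest and largest values of $\lceil u(\beta)/\kappa\rceil$ on $\mathcal B$. For $l_-\le l\le l_+$, put
$$h_l=n^{-l\kappa},\qquad m_l=\Big\lceil\frac1{2l\kappa}\Big\rceil,\qquad Q_l=Q_{h_l,m_l},\qquad \lambda_l=\frac{\log n}{\sqrt{nh_l}}.$$

**Algorithm 1 (search with random checks).**

1. For each $l$, draw $\xi_l$ uniformly on $[h_l,2h_l]$ and evaluate $Z(\xi_l)$.
2. Say that level $l$ *passes* if $|Q_l(\xi_i)-Z(\xi_i)|\le\lambda_i$ for all $l\le i\le l_+$. Examining level $l$ costs $m_l$ evaluations. By convention, $l_--1$ fails and $l_++1$ passes.
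3. By bisection, find a passing level $\hat l$ such that $\hat l-1$ fails. If $\mathcal B=[1,\infty)$, first try $l=1,2,4,\dots$ until a level passes or exceeds $l_+$, and then bisect the last bracket.
4. Return the point of $[Q_{\hat l}(0)-\lambda_{\hat l},Q_{\hat l}(0)+\lambda_{\hat l}]$ nearest to $Q_{\hat l-1}(0)$. If only one of the two polynomials is defined, return its value at $0$.

The bisection keeps a failing lower endpoint and a passing upper endpoint. It does not require the outcomes to be monotone in $l$.

### 4.2 The cost of the adaptive rate

We now let $B=B_n$ grow and ask for Lepski's rate up to a constant. Fix $L\ge L_0$ and $1\le\beta_-<\beta_+<\infty$, all known to the procedure. With $\rho_n(\beta)=(\log n/n)^{\beta/(2\beta+1)}$, the requirement is
$$\limsup_{n\to\infty}\ \sup_{\beta\in[\beta_-,\beta_+]}\ \sup_{\mathcal P(\beta,L)}\ \rho_n(\beta)^{-2}\,\mathbb E(\hat\theta-\theta)^2<\infty. \tag{6}$$

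**Proposition 4.2.**

1. *Every non-sequential procedure satisfying (6) has $\liminf B_n/\log n>0$. Some such procedure has $B_n=O(\log n)$.*
2. *Every sequential procedure satisfying (6) has*
$$\liminf_{n\to\infty}\frac{B_n\log\log n}{\log n}\ge D.$$
*Algorithm 2 satisfies (6) with two rounds and $B_n=O(\log n/\log\log n)$.*

A bias large enough to violate (6) amounts to about $\sqrt{\log n}$ standard deviations at the relevant scale. It can therefore be noticed from a much smaller scale. A sparse grid is enough to locate the region where a fine grid is needed.

Put $m=\lceil\beta_+\rceil$, $\hat\theta_h=Q_{h,m}(0)$ and $\Lambda=\sqrt{\log n}$. We use two thresholds,
$$\mu(h)=\sqrt{\frac{\Lambda}{nh}},\qquad \lambda(h)=K_1\sqrt{\frac{\log n}{nh}},$$
where $K_1$ is a sufficiently large constant depending on $L$ and $m$.

**Algorithm 2 (two-round grid search).**

1. Compute $\hat\theta_h$ on the grid $\mathcal G=\{\Lambda^jn^{-2/5}:j\ge0\}\cap(0,n^{-1/(2\beta_++2)}]$.
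2. Let $\tilde h$ be the largest point of $\mathcal G$ such that $|\hat\theta_h-\hat\theta_{h'}|\le4\mu(h)$ for all $h\le h'\le\tilde h$ in $\mathcal G$.
3. Compute $\hat\theta_h$ also at the scales $h=2^j\tilde h$ with $1\le2^j\le\Lambda^2$.
4. Start from the estimate at the largest scale used. Go through all the scales in decreasing order, each time moving to the nearest point of $[\hat\theta_h-\lambda(h),\hat\theta_h+\lambda(h)]$. Truncate the result to $[0,L]$.

## 5 Conclusion

For a fixed number of perturbations drawn in advance, the attainable exponents are governed by the orders of magnitude of the perturbations, through criterion (3). For known smoothness, $\lceil\beta\rceil$ evaluations give the minimax exponent. The further evaluations pay for adaptation, and their number can be reduced by letting earlier answers guide later perturbations.

We have not determined the leading constants in Proposition 4.2, or that of $B_{\rm seq}(\kappa)$ on $[1,\infty)$. The guarantee for Algorithm 1 is in probability only. An exact sequential analogue of (3) for each fixed $B$ remains open.

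# Supplemental material: proofs and technical details

Positive constants $c,K$ may change from line to line. They depend neither on $n$ nor on the law within the class considered, and $n$ is always large. We write $F(J)$ for the mass of an interval $J$, and use the same notation for increments of other functions.

## S.1 Preliminaries

The quantity estimated by $Z(x)$ is $z(x)=\int_0^1f(\hat q+sx)\,ds$.

**Lemma S1.** *Under any law in $\mathcal P(\beta,L)$, there is an event $\Omega_n$ of probability at least $1-n^{-2}$ on which $|\hat q-q|\le K\sqrt{\log n/n}$ and*
$$|Z(x)-z(x)|\le K\sqrt{\frac{\log n}{nx}}\qquad\text{for all }\ \frac{\log n}n\le x\le\frac1{2L}.$$
*Moreover, for each $x\in[n^{-2/5},1/(2L)]$ and $1\le t\le\log n$,*
$$\mathbb P\big(\Omega_n\cap\{|Z(x)-z(x)|>t/\sqrt{nx}\}\big)\le Ke^{-ct^2}.$$
*The constants depend only on $L$.*

*Proof.* Bitouzé, Laurent and Massart (1999) prove that, for an absolute constant $K_0$,
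$$\mathbb P\Big(\sqrt n\sup_s\mathbb P(C>s)\,|\hat F(s)-F(s)|>t\Big)\le2.5\,e^{-2t^2+K_0t}.$$
Let $H_n$ be the empirical version of $H$, and let $N_n=n^{-1}\sum_i\Delta_i\delta_{T_i}$. Then $d\hat F=\hat g\,dN_n$, where $\hat g(s)=\{1-\hat F(s-)\}/H_n(s)$. On $[q-1/L,q+1/L)$, the function $g=(1-F)/H$ lies in $[1,L]$. The inequality above and the Dvoretzky–Kiefer–Wolfowitz inequality for $H_n$ give $\sup|\hat g-g|\le Kt/\sqrt n$ on this range, except with probability $Ke^{-ct^2}$.

For a fixed subinterval $J$, the variable $\int_Jg\,dN_n$ is an average of bounded independent terms with mean $F(J)$ and variance at most $L^2|J|$. It also dominates $N_n(J)$. Bernstein's inequality therefore gives
$$|\hat F(J)-F(J)|\le K\big(t\sqrt{|J|/n}+t^2/n\big), \tag{7}$$
except with probability $Ke^{-ct^2}$.

Take $t$ to be a large multiple of $\sqrt{\log n}$, and apply a union bound to the intervals with endpoints on a grid of mesh $1/n$. By monotonicity, (7) then holds for all subintervals of $[q-3/(4L),q+3/(4L)]$. Let $\Omega_n$ be the intersection of this event with the corresponding uniform bound on $\hat F-F$.

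On $\Omega_n$, the bound on $\hat q$ follows from $f\ge1/L$. The jump of $\hat F$ at $\hat q$ is at most $K\log n/n$, and hence so is $\hat F(\hat q)-p$. The uniform bound now follows from
$$x\{Z(x)-z(x)\}=\hat F(\hat q)-p+(\hat F-F)\big((\hat q,\hat q+x]\big).$$
On $\Omega_n$, the right side differs from $(\hat F-F)((q,q+x])$ by at most $K(\log n/n)^{3/4}$. This is $o(\sqrt{x/n})$ for $x\ge n^{-2/5}$. Applying (7) to $(q,q+x]$ proves the last assertion. ∎

On $\Omega_n$, the function $z$ satisfies the derivative and Hölder bounds of (1) on $[0,1/(2L)]$. Since $f$ is $L$-Lipschitz near $q$, we also have
$$|z(0)-\theta|\le K\sqrt{\log n/n}. \tag{8}$$

**Lemma S2.** *Work on $\Omega_n$, with all points below in $[0,1/(2L)]$.*

*(a) We have*
$$\sup_{[0,2h]}|Q_{h,m}-z|\le K\Big\{h^{\min(\beta,m)}+\max_{1\le j\le m}|Z(jh)-z(jh)|\Big\}.$$

*(b) Let $0<x_1<\dots<x_m$ satisfy $x_{j+1}\ge2x_j$, and put $x_j=1$ for $j>m$. The polynomial $Q$ of degree less than $m$ interpolating $Z$ at $x_1,\dots,x_m$ satisfies*
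$$|Q(0)-z(0)|\le K\Big\{x_1\cdots x_{k-1}x_k^\gamma+\max_{j\le m}|Z(x_j)-z(x_j)|\Big\}.$$

*The constants depend only on $L$ and $m$.*

*Proof.* For (a), subtract the Taylor polynomial of $z$ of degree $\min(k,m)-1$, which interpolation reproduces. The Lagrange weights are bounded on $[0,2h]$ independently of $h$.

In (b), the weights at zero are $\prod_{i\ne j}x_i/(x_i-x_j)$, and are bounded by $2^m$. So it suffices to bound the error $e(x_1,\dots,x_m)$ at zero when $z$ itself is interpolated. In terms of divided differences,
$$|e(x_1,\dots,x_m)|=x_1\cdots x_m\,|z[0,x_1,\dots,x_m]|.$$
If $m<k$, the last factor is at most $L$. If $m=k$, the mean value theorem for divided differences bounds it by
$$x_k^{-1}\big|z[x_1,\dots,x_k]-z[0,x_1,\dots,x_{k-1}]\big|\le Lx_k^{\gamma-1}.$$
If $m>k$, Neville's recursion gives
$$|e(x_1,\dots,x_m)|\le2|e(x_1,\dots,x_{m-1})|+2\frac{x_1}{x_m}|e(x_2,\dots,x_m)|.$$
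Induction on $m$ completes the proof, because $x_k^{1-\gamma}x_{k+1}^\gamma\le x_m$. ∎

**Lemma S3.** *Let $J_j=[\hat\theta_j-\lambda_j,\hat\theta_j+\lambda_j]$, $j=1,\dots,m$. Put $y_m=\hat\theta_m$, and let $y_j$ be the point of $J_j$ nearest to $y_{j+1}$. Then, for every $j$,*
$$|y_1-\theta|\le\max\Big\{|\hat\theta_j-\theta|+\lambda_j,\ \max_{i<j}\operatorname{dist}(\theta,J_i)\Big\}.$$

*Proof.* We have $y_j\in J_j$. For $i<j$, the point $y_i$ lies between $y_{i+1}$ and any given point of $J_i$. Hence $|y_i-\theta|\le\max\{|y_{i+1}-\theta|,\operatorname{dist}(\theta,J_i)\}$. ∎

For the lower bounds, fix a smooth function $\psi$ supported in $[-1,1]$ with $\psi(0)=1$. Let $\mathbb P_0$ denote uncensored sampling from the uniform law on $[0,1]$. This law belongs to every $\mathcal P(\beta,L)$, with $q=p$ and $\theta=1$.

**Lemma S4.** *Suppose that $0<4h\le w\le1/L$ and $0<A\le c_0w^\beta$, for a sufficiently small constant $c_0$. There is an uncensored law $\mathbb P_1$ in $\mathcal P(\beta,L)$, with $q=p$, $\theta=1+A$ and $f\ge1/2$ on $[0,1]$, having the following property. For any sequential procedure, let*
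$$\mathcal M=\{\text{no }|x_b|\text{ lies in }(h,2w)\},\qquad \mathcal N=\{|\hat q-p|\le h\}.$$
*Every event $E\subset\mathcal M\cap\mathcal N$ determined by $U$, $\hat q$ and the answers satisfies*
$$|\mathbb P_1(E)-\mathbb P_0(E)|\le\big\{(e^{KnA^2h}-1)\,\mathbb P_0(E)\big\}^{1/2}. \tag{9}$$
*The constants $c_0,K$ are uniform over bounded sets of $\beta$.*

*Proof.* Add $v(p+y)=Ay\psi(y/w)$ to the uniform distribution function. The quantities bounded by $L$ in (1), computed for $v'$, are at most $KAw^{-\beta}$. For small $c_0$ we obtain a law as stated.

Reduce the data as follows. An observation in $(p-w,p-2h)$ or $(p+2h,p+w)$ is replaced by the name of that interval, and all other observations are kept. For one reduced observation, the chi-square divergence from the uniform case is
$$\int_{p-2h}^{p+2h}(v')^2+\frac{v(p-2h)^2+v(p+2h)^2}{w-2h}\le KA^2h.$$

The reduced sample determines whether $\mathcal N$ occurs. On $\mathcal N$, it determines $\hat q$ and every answer with $|x|\notin(h,2w)$. We can therefore run the procedure from $U$ and the reduced sample until its first request with $|x|\in(h,2w)$. It follows that $E$ is determined by $U$ and the reduced sample. Their likelihood ratio has variance at most $e^{KnA^2h}-1$ under $\mathbb P_0$, so Cauchy–Schwarz gives (9). ∎

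Without the reduction, the divergence is at most $KA^2w$, which yields the classical lower bound $n^{-\beta/(2\beta+1)}$.

If $h\sqrt n\to\infty$, then $\mathcal N$ has probability tending to one under both laws. Taking $E=\mathcal M\cap\mathcal N\cap\{\hat\theta\le1+A/2\}$ in (9) gives
$$\mathbb P_0(\mathcal M)\le\mathbb P_0(\hat\theta>1+A/2)+\mathbb P_1(\hat\theta\le1+A/2)+(e^{KnA^2h}-1)^{1/2}+o(1). \tag{10}$$

## S.2 Proof of Proposition 3.1

**Sufficiency.** Coordinates equal to $0$ or $1$ do not contribute to (3), so we discard them. Order the others decreasingly and take $x_b=2^bn^{-a_b}$. Let $\hat\theta_j$ be the value at zero of the polynomial interpolating $Z$ at all $x_b$ with $b\ge j$. Return $y_1$ from Lemma S3, with $\lambda_j=\log n/\sqrt{nx_j}$.

Fix $\beta$, write $r=r(\beta)$, and put $s_j=a_j+\dots+a_{j+k-2}+\gamma a_{j+k-1}$, with missing coordinates equal to zero. The sequence $s_j$ is nonincreasing. By Lemma S1, Lemma S2(b) and (8), we have $|\hat\theta_j-\theta|\le Kn^{-s_j}+\lambda_j$ on $\Omega_n$.

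For the first $j$ with $a_j\le1-2r$, condition (3) gives $s_j\ge r$. Also $\lambda_j\le n^{-r}\log n$. Lemma S3 bounds the error by $Kn^{-r}\log n$.

**Necessity.** Suppose that a non-sequential procedure attains $r$.

*Step 1: a limiting design.* Truncate each $-\log|x_b|/\log n$ to $[0,1]$. Along a subsequence, to which we restrict, the resulting vector $a^{(n)}$ converges in law. Let $a$ be a point in the support of the limit. For each $\eta>0$, the event
$$\mathcal D_n=\{\max_b|a^{(n)}_b-a_b|<\eta\}$$
depends only on $U$, and its probability is bounded away from zero. We show that $a$ satisfies (3). This also proves the last sentence of the proposition.

Suppose instead that $S:=S_\beta(a,1-2r)<r$ for some $\beta$, where $r=r(\beta)$. Call $b$ *usable* if $a_b\le1-2r$, and abbreviate $a_{[j]}=a_{[j]}(1-2r)$. Choose $\eta>0$ so small that $(2\beta+1)\eta<r-S$ and every unusable $b$ has $a_b>1-2r+4\eta$. Set
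$$A=3n^{-r+\eta},\qquad h=n^{-(1-2r)-3\eta},\qquad w=n^{-a_{[k]}-2\eta}.$$
Then $nA^2h\to0$. On $\mathcal D_n$, unusable points have $|x_b|\le h$, and usable points have $|x_b|\ge n^{-a_b-\eta}\ge2h$. The set $\mathcal I$ of usable indices with $|x_b|<w$ is contained in the first $k-1$ usable indices, ordered by decreasing $a_b$.

*Step 2: a family of laws independent of the design.* For $\nu\in[-c,c]^k$, define on $[0,1]$
$$F_\nu(p+y)=p+y+w^{\beta+1}\psi(y/w)\sum_{j=1}^k\nu_j(y/w)^j.$$
For small $c$, these uncensored laws belong to $\mathcal P(\beta,L_0)$. They have quantile $q=p$ and densities in $[1/2,3/2]$.

Fix a value of $U$ in $\mathcal D_n$ and put
$$v(p+y)=Ay\,\psi(y/w)\prod_{b\in\mathcal I}(1-y/x_b).$$
This function vanishes at $p$ and at $p+x_b$ for every usable $b$. Moreover, $v'(p)=A$ and $|v'|\le KA$ on $[p-h,p+h]$. We have $F_\nu+v=F_{\nu+d}$ for a vector $d$ independent of $\nu$, with
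$$|d|\le KAw^{-\beta}\prod_{b\in\mathcal I}\frac w{|x_b|}\le KAw^{-\beta}\prod_{j<k}n^{a_{[j]}-a_{[k]}}\le Kn^{S-r+(2\beta+1)\eta}\longrightarrow0.$$
Since $\beta\ge1$, it follows that $\|v'\|_\infty+\|v''\|_\infty\le K|d|\to0$.

*Step 3: the procedure cannot distinguish $F_\nu$ from $F_\nu+v$.* The points $\hat q$ and $\hat q+x_b$ cut $[0,1]$ into cells $J$. Let $N_J$ count the observations in $J$ other than $\hat q$. The procedure sees $\hat q$ and these counts, whose likelihood is proportional to
$$f_\nu(\hat q)\prod_JF_\nu(J)^{N_J}.$$

Put $j=\lceil np\rceil$, $V=F_\nu(\hat q)$ and $e=\hat q-p$. Given $\hat q$, the mean of $N_J$ is $G_-F_\nu(J)$ for cells to its left and $G_+F_\nu(J)$ for cells to its right, where
$$G_-=\frac{j-1}V,\qquad G_+=\frac{n-j}{1-V}.$$
The variable $V$ has the Beta$(j,n-j+1)$ law, and $|e|\le2|V-p|$. Hence
$$\mathbb EG_\pm^2=O(n^2),\qquad \mathbb E(G_--G_+)^2=O(n),\qquad \mathbb Ee^4=O(n^{-2}).$$
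Let $\Pi$ be the orthogonal projection in $L^2[0,1]$ onto the functions constant on cells, so that $\|\Pi v'\|_2^2=\sum_Jv(J)^2/|J|$. Using $-\log(1+s)\le-s+s^2$ for $|s|\le1/2$, we bound the Kullback–Leibler divergence between the two laws of $(\hat q,(N_J))$ by
$$K\|v'\|_\infty+\mathbb E|v(\hat q)(G_--G_+)|+2\,\mathbb E\big[(G_-+G_+)\|\Pi v'\|_2^2\big]. \tag{11}$$
Since $|v(\hat q)|\le\|v'\|_\infty|e|$, the first two terms are $O(|d|)$.

For the third term, first suppose that $|e|\le\min(p,1-p)/2$. The translate $v_e=v(\cdot-e)$ vanishes at every cell boundary outside $[\hat q-h,\hat q+h]$, and these boundaries are at distance at least $2h$ from $\hat q$. Consider the function that equals $v_e$ on this interval, vanishes outside $[\hat q-2h,\hat q+2h]$, and is linear in between. It agrees with $v_e$ at all cell boundaries, and its slope is at most $KA$. Hence $\|\Pi v_e'\|_2^2\le KA^2h$. Since $\|v'-v_e'\|_2\le K|d||e|$, we obtain
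$$\|\Pi v'\|_2^2\le K(A^2h+|d|^2e^2).$$
For larger $|e|$, the same inequality follows from $\|v'\|_\infty\le K|d|$. Thus (11) is $O(|d|+nA^2h)=o(1)$, uniformly in $\nu$ and in $U\in\mathcal D_n$.

*Step 4: averaging.* Let $\pi(\nu,U)$ be the conditional probability under $F_\nu$ of an error larger than $A/3$. The targets at $\nu$ and $\nu+d$ differ by $A$. By Step 3 and Pinsker's inequality,
$$\pi(\nu,U)+\pi(\nu+d,U)\ge1-o(1)$$
whenever both parameters lie in the cube. Since $d\to0$, the average of $\pi(\cdot,U)$ over the cube is at least $1/2-o(1)$. Integrating over $U$, we find a value of $\nu$ whose probability of an error larger than $n^{-r+\eta}$ is at least $\mathbb P(\mathcal D_n)/2-o(1)$. This contradicts (2). ∎

## S.3 Proof of Proposition 3.2

Put $\omega_j=1-(j-1)/\beta$ for $1\le j\le k$. Then $\sum_j\omega_j=W(\beta)\ge\max(1,k/2)$. With $a_{[0]}(y)=y$, define
$$\ell_\beta(y)=y-\frac{S_\beta(a,y)}\beta=\frac1\beta\int_0^\beta\{y-a_{[\lceil s\rceil]}(y)\}\,ds=\sum_{j=1}^k\omega_j\{a_{[j-1]}(y)-a_{[j]}(y)\}.$$
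This quantity is nondecreasing in $\beta$, and adding coordinates to $a$ cannot increase it. By (5), condition (3) for $r_\kappa$ reads
$$\ell_\beta(u(\beta)+\kappa)\le\kappa\qquad\text{for all }\beta\in\mathcal B.$$

*One block.* Fix $\beta$ and an interval $Y=[y_0,y_1]\subset(0,1)$ with $|Y|>2\kappa$. We count the coordinates needed to have $\ell_\beta\le\kappa$ on $Y$.

Suppose that this inequality holds. Sort the coordinates decreasingly and continue with zeros. Let $a_{i_1},\dots,a_{i_2}$ be those in $(y_0,y_1]$, and let $N_Y$ be their number. There is at least one, because $y_1-a_{[1]}(y_1)\le\kappa$. For such an index $i$ and $y<a_i$, we have $a_{[j]}(y)\le a_{i+j}$. Letting $y\uparrow a_i$ gives
$$\sum_j\omega_j(a_{i+j-1}-a_{i+j})\le\kappa.$$
Now sum over $i$. Since $\omega_j\{y_1-a_{[j]}(y_1)\}\le\ell_\beta(y_1)\le\kappa$, we get
$$\kappa N_Y\ge\sum_j\omega_j\{a_{[j]}(y_1)-y_0\}\ge W(\beta)|Y|-k\kappa\ge W(\beta)(|Y|-2\kappa). \tag{12}$$

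Conversely, take an arithmetic progression descending from $y_1$ with step $g=\kappa/W(\beta)$ and $\lceil|Y|/g\rceil+k$ terms, replacing negative terms by zero. Then $y-a_{[j]}(y)\le jg$ for $y\in Y$ and $j\le k$. Hence $\ell_\beta\le gW(\beta)=\kappa$ on $Y$. The number of terms is at most
$$W(\beta)(|Y|+3\kappa)/\kappa. \tag{13}$$

*Summing the blocks.* Write $s=1/(2\beta+1)$, so that $u(\beta)+\kappa=(1-\kappa)s+\kappa$. Fix a small $\delta>0$. Cut the part of the range of $s$ above $\kappa/\delta^2$ into blocks whose endpoints have ratio between $1+\delta$ and $1+3\delta$.

Each corresponding interval $Y$ has length at least $(1-\kappa)\kappa/\delta$. The function $W$ is continuous, with $0\le W'\le1$ between integers and $W(\beta)\ge\beta/2$. It therefore varies by a factor $1+O(\delta)$ on each block. Apply (12) with the smallest $\beta$ of each block, and (13) with the largest. Both totals equal
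$$\frac{1+O(\delta+\kappa)}\kappa\int W\,ds,$$
where the integral runs over the blocks.

For $\mathcal B=[\beta_-,\beta_+]$ and small $\kappa$, the blocks cover the whole range, and the integral is $I$.

For $\mathcal B=[1,\infty)$, we have $W\sim1/(4s)$ as $s\to0$, so the integral is asymptotic to $\frac14\log(1/\kappa)$. To cover $s\le\kappa/\delta^2$, add $\lceil1/\kappa\rceil$ copies of each exponent $l\kappa$, $1\le l\le\lceil\delta^{-2}\rceil$. One of these exponents lies in $[u,u+\kappa]$, where $u=u(\beta)$. It gives
$$S_\beta(a,u+\kappa)\ge\min(\beta u,1)=\beta u.$$
The additional cost is $O(\delta^{-2}/\kappa)$, which is negligible. Letting $\kappa\to0$ and then $\delta\to0$ proves both statements. ∎

## S.4 Proof of Proposition 4.1

**Lower bound.** Suppose that a procedure attains $r_\kappa$. Fix $\beta$, and write $u=u(\beta)$ and $r=\beta u$. Since $\kappa<1/4$, we have $u+\kappa<1/2$. For small $\eta>0$, take
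$$A=3n^{-r+\eta},\qquad w=n^{-u+2\eta},\qquad h=n^{-u-\kappa-3\eta}.$$
Then $Aw^{-\beta}\to0$, $nA^2h\to0$ and $h\sqrt n\to\infty$. By (2) and (10), with $\mathbb P_0$-probability tending to one, some $|x_b|$ lies in $(h,2w)$.

The range of $u$ has length $(1-\kappa)D$. It contains $\lceil(1-\kappa)D/\kappa\rceil$ points at mutual distances larger than $\kappa$. For small $\eta$, the corresponding intervals $(h,2w)$ are eventually disjoint. Each requires its own evaluation under the same law $\mathbb P_0$.

**Accuracy of Algorithm 1.** Fix $\beta$ and $L$. Since $h_l^{m_l}\le n^{-1/2}$, Lemma S1, Lemma S2(a) and (8) give, on $\Omega_n$ and for every $l$,
$$\sup_{[0,2h_l]}|Q_l-z|\le b_l+\frac{\lambda_l}4,\qquad |Z(\xi_l)-z(\xi_l)|\le\frac{\lambda_l}4,\qquad |z(0)-\theta|\le\frac{\lambda_l}4,$$
where $b_l=Kh_l^\beta$. The sequence $b_l$ decreases and $\lambda_l$ increases. Consequently, a level $l\in[l_-,l_+]$ can fail only if $b_l>\lambda_l/2$.

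Let $j=\lceil u(\beta)/\kappa\rceil$. By (5), $b_j+\lambda_j\le Kn^{-r_\kappa(\beta)}\log n$.

If $\hat l>j$, then level $\hat l-1\ge j$ fails. Hence $|Q_{\hat l-1}(0)-\theta|\le2b_{\hat l-1}\le2b_j$. By Lemma S3, the returned value also has error at most $2b_j$.

If $\hat l\le j$, then $Q_{\hat l}$ has passed the check at $\xi_j$. Let $z_0$ be the Taylor polynomial of $z$ at zero of degree $k-1$. We obtain
$$|(Q_{\hat l}-z_0)(\xi_j)|\le K(b_j+\lambda_j). \tag{14}$$

It remains to transfer this bound to zero. For $\zeta\in\mathbb C$ and $\delta\le1/2$, the event $|\xi_j-\zeta|\le\delta|\zeta|$ requires $|\zeta|\le4h_j$, so it has probability at most $8\delta$. By factorization, any fixed polynomial $R$ of degree at most $d$ satisfies
$$\mathbb P\big(|R(\xi_j)|<\delta^d|R(0)|\big)\le8d\delta.$$
The polynomials $Q_l-z_0$ are functions of the sample, whether or not the algorithm computes them. They are thus independent of $\xi_j$, and their number and degrees are bounded in $n$. Condition on the sample and take a union bound over $l$, with $\delta^d=1/\log n$. With probability tending to one, uniformly over the class,
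$$|(Q_l-z_0)(0)|\le|(Q_l-z_0)(\xi_j)|\log n\qquad\text{for all }l.$$
Together with (14), this gives $|Q_{\hat l}(0)-\theta|\le K(b_j+\lambda_j)\log n$. The returned value is within $\lambda_{\hat l}\le\lambda_j$ of $Q_{\hat l}(0)$. This proves (2).

**Cost.** The random checks use at most $D/\kappa+2$ evaluations. On a compact interval, the $m_l$ are bounded as $\kappa\to0$, and bisection examines $O(\log(1/\kappa))$ levels.

On $[1,\infty)$, the doubling phase costs at most
$$\sum_{s\ge0}\frac{2^{-s}}{2\kappa}+O\Big(\log\frac1\kappa\Big)=\frac1\kappa+O\Big(\log\frac1\kappa\Big).$$
Bisection between $2^s$ and $\min(2^{s+1},l_++1)$ examines at most $s$ levels, each costing at most $2^{-s}/(2\kappa)+1$. Since $s2^{-s}\le1/2$, the total is at most $(1/3+1+1/4)/\kappa+O(\log(1/\kappa))$. ∎

## S.5 Proof of Proposition 4.2

Write $h_*=(\log n/n)^{1/(2\beta+1)}$ and $\rho=\rho_n(\beta)$, so that
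$$\rho=h_*^\beta=\sqrt{\frac{\log n}{nh_*}}.$$
All constants and limits below are uniform over $\beta\in[\beta_-,\beta_+]$.

**Upper bounds.** For sufficiently large $K_1$, Lemma S1, Lemma S2(a) and (8) give
$$|\hat\theta_h-\theta|\le Kh^\beta+\lambda(h)$$
on $\Omega_n$, simultaneously for every scale that may be used. By Lemma S3, the output of the last step of Algorithm 2 has error at most
$$Kh^\beta+2\lambda(h)\qquad\text{for each scale }h\text{ used}. \tag{15}$$
The complement of $\Omega_n$ contributes at most $L^2n^{-2}$ to the mean squared error.

For the non-sequential bound, replace the ratio $\Lambda$ in $\mathcal G$ by $2$ and omit Steps 2 and 3. This takes $O(\log n)$ evaluations. Some scale lies in $(h_*/2,h_*]$, so (15) gives (6).

Algorithm 2 itself takes $O(\log n/\log\Lambda+\log\Lambda)=O(\log n/\log\log n)$ evaluations. The grid $\mathcal G$ contains a point $h'\in(h_*/\Lambda,h_*]$. By (15), the error is at most $K\sqrt\Lambda\,\rho$ throughout $\Omega_n$.

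Let $\Omega_n'$ be the part of $\Omega_n$ on which
$$|\hat\theta_h-\theta|\le Kh^\beta+\mu(h)\qquad\text{for all }h\in\mathcal G.$$
The last assertion of Lemma S1 gives
$$\mathbb P(\Omega_n\setminus\Omega_n')\le K(\log n)e^{-c\Lambda}=o(1/\Lambda).$$
This set therefore contributes $o(\rho^2)$ to the mean squared error.

Now work on $\Omega_n'$. For $h\in\mathcal G$ with $h\le h_*/\Lambda$, we have $Kh^\beta\le\rho\le\mu(h)$. All comparisons among these scales succeed, so $\tilde h>h_*/\Lambda^2$.

If $\tilde h\le h_*$, the second round includes a scale in $(h_*/2,h_*]$. Then (15) bounds the error by $K\rho$.

If $\tilde h>h_*$, then $h''=\Lambda h'$ belongs to $\mathcal G$ and satisfies $h_*<h''\le\tilde h$. Since $\mu(h')\le\rho$, the comparison in Step 2 gives
$$|\hat\theta_{h''}-\theta|\le5\mu(h')+K\rho\le K\rho.$$
Also $\lambda(h'')\le K\rho$. Every scale used below $h''$ belongs to $\mathcal G$ and is at most $h_*$, so its interval is within $K\rho$ of $\theta$. Lemma S3, applied at $h''$, again bounds the error by $K\rho$. This proves (6).

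**Sequential lower bound.** Suppose that the normalized risk in (6) is eventually at most $M$, and fix $\delta\in(0,1/4)$. Take $A=\Gamma\rho$ with $4M/\Gamma^2\le\delta$. Take $w=K_2h_*$, with $K_2\ge1$ so large that $A\le c_0w^\beta$. By Markov's inequality, each error probability in (10) is at most $\delta$.

Let $h=c_1h_*/\log n$. Then $h\sqrt n\to\infty$ and $nA^2h=c_1\Gamma^2$. For small $c_1$, (10) shows that, with $\mathbb P_0$-probability at least $1-4\delta$, some $|x_b|$ lies in
$$(c_1h_*/\log n,\ 2K_2h_*).$$
On the logarithmic scale, this interval has length $\log\log n+O(1)$. As $\beta$ varies, $\log h_*$ covers an interval of length $(D+o(1))\log n$. We can therefore choose $(D+o(1))\log n/\log\log n$ disjoint intervals of this form. Taking the expected number of evaluations in them under $\mathbb P_0$ gives
$$B_n\ge(1-4\delta)(D+o(1))\frac{\log n}{\log\log n}.$$
Let $\delta\to0$.

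**Non-sequential lower bound.** Keep $A$ and $w$, restrict to $\beta\le(\beta_-+\beta_+)/2$, and now take $h=c_1h_*$. Because $\mathbb P_0$ belongs to $\mathcal P(\beta_+,L)$,
$$\mathbb P_0(\hat\theta>1+A/2)\le\frac{4M\rho_n(\beta_+)^2}{A^2}\le n^{-c_2}$$
for some $c_2>0$. Since $nA^2h=c_1\Gamma^2\log n$, we can choose $c_1\le1/4$ so that $e^{KnA^2h}\le n^{c_2/2}$. Then (9) gives
$$\mathbb P_1\big(\mathcal M\cap\mathcal N\cap\{\hat\theta>1+A/2\}\big)\longrightarrow0.$$
Hence $\mathbb P_1(\mathcal M)\le\delta+o(1)$.

For a non-sequential procedure, $\mathcal M$ depends only on $U$, so its probability is the same under every law. Thus each interval $(c_1h_*,2K_2h_*)$ contains some $|x_b|$ with probability at least $1/2$. These intervals have bounded logarithmic length, so at least $c\log n$ of them can be chosen disjoint. It follows that $B_n\ge(c/2)\log n$. ∎
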